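# Point Identification and Posterior Recovery from Batched Least-Squares Fits

Claude

*Autonomous unpublished manuscript*

## Abstract

Calibrating a simulator against one linear regression of the observed data is cheap and interpretable, but in general it identifies only a set of parameters. We show that repeating the same regression on batches removes this limitation. Regress a response on an intercept and $d$ covariates in $M\ge d+1$ i.i.d. observations, and keep only the coefficients and the residual sum of squares. We prove that the sampling distribution of these $d+2$ numbers, at any single batch size, determines the joint density of covariates and response. If $d=1$ or $M=d+1$, this holds among all densities. Otherwise it holds among continuous densities that are $O(|z|^{-d-1-\delta})$ for some $\delta>0$. The linear model may be arbitrarily misspecified. For regular, identifiable, correctly specified simulators whose densities and density derivatives lie in these classes, a pseudo-posterior built from batch fits contracts at the root-$n$ rate, whatever the number of parameters. If $d=1$ or $M=d+1$, a version using overlapping batches converges in total variation to the exact full-data posterior as the sample size, and then the number of released summaries, grows.

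## 1 Introduction

In cosmology, epidemiology and many other sciences, a model is often a program that generates data but does not evaluate a likelihood. Simulation-based inference (SBI) learns the parameters of such a program by comparing its output with observations (Cranmer et al., 2020). The comparison usually passes through summary statistics. In approximate Bayesian computation, for example, consistency requires the limiting summaries to be an injective function of the parameter (Frazier et al., 2018). This condition is hard to check when the simulator is a black box.

A particularly familiar summary is a linear scaling relation, reported as a normalization, a slope and a scatter. Farahi, Rose and Torrey (2026) study SBI based on the coefficients of such a fit. They regress the observed response on the observed covariates once, and weight each proposed parameter by the mean residual of a simulated batch. Their pseudo-posterior targets an identified set $\Theta^\dagger$. This set contains the set $\Theta^\star$ of parameters that reproduce the observed law, and it is typically much larger. They regard this as the main weakness of the method, and caution that it does not offer the resolution of an exact posterior.

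Existing remedies replace the linear fit by something richer. Indirect inference (Gouriéroux et al., 1993) becomes efficient when the auxiliary model grows until it approximates the true density (Gallant and Tauchen, 1996; Gallant and Long, 1997). Other methods compute random features or sketches of the observations (Shalizi, 2021; Wieck-Sosa and Shalizi, 2026). Farahi, Zhou and Vashistha (2026) obtain concentration on $\Theta^\star$ by matching the whole distribution of the observations with a characteristic kernel. These results leave open how much linear fits themselves can reveal.

We show that linear fits can reveal the entire law of the data, provided that the observations are batched as well. Let $T=(\widehat\beta,S)$ be the coefficients and residual sum of squares of one batch of size $M\ge d+1$. Our main result, Theorem 3.7, is that for joint densities $f,g$ of $(X,Y)$,

$$
\text{law of }T\text{ under }f=\text{law of }T\text{ under }g\quad\Longrightarrow\quad f=g .
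$$

With one covariate, or with minimal batches $M=d+1$, no condition is placed on the densities. In the remaining cases we require continuity and a polynomial decay bound just beyond the threshold for integrability. In particular, the distribution of normalization, slope and scatter across samples of any one size determines every bivariate density. It therefore determines the nonlinear trend, the noise law and even the covariate distribution.

We also prove an infinitesimal form of this statement and derive three consequences for SBI. For simulators with densities in the same classes, the identified set equals $\Theta^\star$ (Corollary 4.1). If the simulator is also regular and identifiable, independent batch fits give root-$n$ contraction (Theorem 4.5). If in addition $d=1$ or $M=d+1$, overlapping batches recover the exact posterior asymptotically (Theorem 4.6). The regression model is never enlarged, and no injectivity of summaries is assumed.

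Recovering a population from the law of a statistic is a classical characterization problem (Kagan et al., 1973), but we know of no earlier result of this kind for least squares with an unknown random design. The closest geometric result we know is that a stationary Poisson hyperplane process is determined by its intersection flats of a given positive dimension (Hug et al., 2015). Our case $M=d+1$ is dual to a nonstationary problem about intersection points. For general $M$, the problem leads to a Radon transform whose weight depends on the unknown densities. Analytic weights allow uniqueness theorems (Boman and Quinto, 1987), but positive weights in general do not (Boman, 1993; Goncharov and Novikov, 2017). Our proof rests on the fact that the least-squares weight is a Euclidean norm on each hyperplane, which leads to a maximum principle.

Section 2 defines the batch fits and the pseudo-posterior. Section 3 develops the uniqueness theorems, and Section 4 applies them to simulators. Section 5 gives two examples, and Section 6 discusses limitations. The longer proofs are in Appendix A.

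## 2 Problem Setup

**Observed data.** We observe i.i.d. pairs $Z_i=(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, with $d\ge1$. Put $D=d+1$ and write $\mathbf x=(1,x^\top)^\top\in\mathbb R^D$. Densities are Borel functions and are taken with respect to Lebesgue measure. The Euclidean norm is $|\cdot|$.

**Batch fits.** Fix $M\ge D$. A batch $z_1,\dots,z_M$ has a design matrix $\mathbf X$ with rows $\mathbf x_i^\top$ and a response vector $\mathbf y$. For almost every batch, $\mathbf X$ has full column rank and the *fit* is

$$
T=(\widehat\beta,S),\qquad \widehat\beta=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf y,\qquad S=|\mathbf y-\mathbf X\widehat\beta|^2 .
$$

If $M=D$, then $S=0$ and the fit consists of the coefficients alone.

For $f_1,\dots,f_M\in L^1(\mathbb R^D)$, let $\mathcal F[f_1,\dots,f_M]$ be the image under $T$ of the signed measure $\prod_i f_i(z_i)\,dz_i$. It is symmetric and multilinear. Inside brackets, $f^j$ means that $f$ is repeated $j$ times. Thus $\mathcal F_M(f):=\mathcal F[f^M]$ is the law of the fit when the data have density $f$.

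**Released summaries.** Fix measurable functions $\psi_1,\psi_2,\ldots:\mathbb R^{d+2}\to[0,1]$ such that only the zero measure, among finite signed measures, integrates all of them to zero. Indicators of lower orthants with rational corners are one choice. The sequence does not depend on the simulator.

Put $\psi=(\psi_1,\dots,\psi_J)^\top$. The data holder releases a vector $\widehat m$ and a weight matrix $\widehat\Omega$ in one of two ways.

- *Disjoint batches.* Here $\widehat m$ is the average of $\psi(T)$ over $\lfloor n/M\rfloor$ disjoint batches, and $\widehat\Omega=I_J$. This release can be assembled from fits reported by independent studies of size $M$ of the same population.
- *Overlapping batches.* Here $\widehat m$ is the average of $\psi(T)$ over all $\binom nM$ batches. Let $\widehat m^{(i)}$ be the average over the batches containing observation $i$, and set
$$
\widehat\Sigma=\frac{M^2}{n}\sum_{i=1}^n(\widehat m^{(i)}-\widehat m)(\widehat m^{(i)}-\widehat m)^\top,\qquad \widehat\Omega=(\widehat\Sigma+J^{-1}I_J)^{-1}.
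$$

**Batched simulation and pseudo-posterior.** The simulator generates pairs with density $f_\theta$, where $\theta\in\Theta\subset\mathbb R^k$ has prior density $p$. At a proposed $\theta$, simulate $B=B_n$ independent batches of size $M$ and compute their fits $T_1,\dots,T_B$. The discrepancy and weight are

$$
R_\theta=\frac1B\sum_{l=1}^B\psi(T_l)-\widehat m,\qquad \widetilde w_\theta=\exp\Big\{-\frac n2R_\theta^\top\widehat\Omega R_\theta\Big\}.
$$

The population pseudo-posterior is

$$
\pi_{n,J}(d\theta)\ \propto\ p(\theta)\,\mathbb E[\widetilde w_\theta\mid\theta,\widehat m,\widehat\Omega]\,d\theta. \tag{1}
$$

This is the weighting scheme of Farahi, Rose and Torrey (2026) with a different discrepancy. As in their work, the strong law shows that self-normalized averages of bounded functions over $n_\theta$ prior draws converge to the corresponding integrals against (1) as $n_\theta\to\infty$. We therefore study (1).

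## 3 Theoretical Results

This section shows that $\mathcal F_M$ and its derivative are injective on the classes defined below. The question would be easy if each batch also reported $\mathbf X^\top\mathbf X$. One could then compute $\sum_i(Y_i-b^\top\mathbf X_i)^2$ for every $b$, and the Laplace transform of this sum factorizes over observations. The fit omits the design moments, so this route is unavailable.

### 3.1 Admissible Densities and the Small-Scatter Limit

**Definition 3.1.** Let $\mathcal R$ be the space of continuous $h:\mathbb R^D\to\mathbb R$ such that $|h(z)|\le C(1+|z|)^{-D-\delta}$ for some $C,\delta>0$. A function is *admissible* if it belongs to

- $L^1(\mathbb R^D)$, when $d=1$ or $M=d+1$;
- $\mathcal R$, when $d\ge2$ and $M>d+1$.

For $b\in\mathbb R^D$, write $f_b(x)=f(x,b^\top\mathbf x)$ for the restriction of $f$ to the regression hyperplane with coefficients $b$. Define

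$$
V(x_1,\dots,x_M)=\sqrt{\det\mathbf X^\top\mathbf X},\qquad W[f_1,\dots,f_M](b)=\int V(x_1,\dots,x_M)\prod_{i=1}^M(f_i)_b(x_i)\,dx_i .
$$

Let $c_m$ be the volume of the unit ball in $\mathbb R^m$, with $c_0=1$.

**Lemma 3.2 (Small-scatter limit).** *Let $f_1,\dots,f_M\in L^1(\mathbb R^D)$. The integral $W=W[f_1,\dots,f_M]$ converges absolutely for almost every $b$. Moreover:*

*(i) If $M=D$, then $W$ is the density of $\widehat\beta$ under $\prod_if_i(z_i)\,dz_i$.*

*(ii) As $\sigma\downarrow0$, the functions*
$$
W_\sigma(b)=\frac{\mathcal F[f_1,\dots,f_M]\big(|\widehat\beta-b|\le\sigma,\ S\le\sigma^2\big)}{c_D\,c_{M-D}\,\sigma^M}
$$
*converge to $W$ in measure on every bounded set.*

Part (i) is a form of the affine Blaschke–Petkantschin formula (Schneider and Weil, 2008). Part (ii) shows that the law of the fit determines $W$. The next lemma describes the weight $V$ and uses the presence of an intercept.

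**Lemma 3.3 (The weight is a norm).** *Let $M>D$. For almost every $(x_2,\dots,x_M)$ there is a positive definite matrix $Q$ such that, for all $x$,*
$$
V(x,x_2,\dots,x_M)=\sqrt{\mathbf x^\top Q\,\mathbf x}=\sqrt{\pi/2}\;\mathbb E|\xi^\top\mathbf x|,\qquad \xi\sim\mathcal N(0,Q).
$$

*Proof.* The matrix $A=\sum_{i\ge2}\mathbf x_i\mathbf x_i^\top$ is positive definite almost everywhere, and $V^2=\det A\,(1+\mathbf x^\top A^{-1}\mathbf x)$. With $e_0=(1,0,\dots,0)^\top$ we have $1=(e_0^\top\mathbf x)^2$. Take $Q=\det A\,(e_0e_0^\top+A^{-1})$. ∎

### 3.2 Logarithmic Potentials

The next lemma finds a hyperplane on which one density outweighs another for all weights of this form at once. It removes the need to know the weight.

**Lemma 3.4 (Dominating hyperplane).** *Let $h\in\mathcal R$ satisfy $\int h=0$ and $h\not\equiv0$. After possibly replacing $h$ by $-h$, there is an affine hyperplane $H\subset\mathbb R^D$ such that*
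$$
\int_H h>0\qquad\text{and}\qquad\int_H|v|\,h\ge0\quad\text{for every affine function }v\text{ on }H .
$$

The hyperplane is found by minimizing $\int\log\operatorname{dist}(z,H)\,h(z)\,dz$. For functions that are merely integrable, a minimizer need not exist. For minimal batches we use the following Kato-type inequality instead.

**Lemma 3.5 (Monotonicity on a line).** *Let $\varphi\in L^1(\mathbb R)$ satisfy $\int\varphi=0$, and define, for almost every $t$,*
$$
U_\varphi(t)=\int\log\frac{|t-t'|}{\sqrt{1+t'^2}}\,\varphi(t')\,dt' .
$$
*Then $\int\arctan(U_\varphi+c)\,\varphi\le0$ for every $c\in\mathbb R$, with equality only if $\varphi=0$ almost everywhere.*

### 3.3 Uniqueness Guarantees

Both main theorems follow from one linear statement.

**Proposition 3.6.** *Let $M\ge d+1$, and let $f,g$ be admissible probability densities. Let $h$ be admissible, have integral zero, and vanish wherever $f+g$ does. If*
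$$
\sum_{j=0}^{M-1}\mathcal F[h,f^j,g^{M-1-j}]=0, \tag{2}
$$
*then $h=0$ almost everywhere.*

**Theorem 3.7 (The law of the fit determines the density).** *Let $d\ge1$ and $M\ge d+1$. If $f,g$ are admissible probability densities and $\mathcal F_M(f)=\mathcal F_M(g)$, then $f=g$ almost everywhere. In particular, $\mathcal F_M$ is injective on all probability densities when $d=1$ or $M=d+1$.*

*Proof.* For $h=f-g$, the sum in (2) telescopes to $\mathcal F_M(f)-\mathcal F_M(g)$. ∎

**Theorem 3.8 (No score is lost).** *Let $M\ge d+1$, and let $Z_1,\dots,Z_M$ be i.i.d. with admissible density $f$. Let $s:\mathbb R^D\to\mathbb R$ be such that $sf$ is admissible and $\int sf=0$. If $\mathbb E[\sum_is(Z_i)\mid T]=0$, then $s(Z_1)=0$ almost surely.*

*Proof.* The hypothesis says that $M\,\mathcal F[sf,f^{M-1}]=0$. This is (2) with $g=f$ and $h=sf$. ∎

Data of any dimension can be handled by regressing all other variables on a single one.

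**Corollary 3.9 (Several responses).** *Let $Y\in\mathbb R^q$ and $M\ge d+1$, with $d=1$ or $M=d+1$. Among all densities on $\mathbb R^{d+q}$, the joint law of the coefficient matrix $\widehat\beta$ and the residual cross-product matrix $S$ determines the density of $(X,Y)$.*

*Proof.* For $\lambda\ne0$, the pair $(X,\lambda^\top Y)$ has a density, and its fit is $(\widehat\beta\lambda,\lambda^\top S\lambda)$. Theorem 3.7 determines the law of each such pair. The Cramér–Wold theorem then determines the law of $(X,Y)$. ∎

**Proposition 3.10.** *Theorem 3.7 fails under each of the following changes:*

1. *Any one coefficient is omitted from the fit.*
2. *The regression has no intercept.*
3. *Laws without a density are allowed.*
4. *The law of the fit is replaced by the limit of $(\widehat\beta,S/M)$ as $M\to\infty$.*

*Proof.* For (1), adding a constant to $Y$ changes only the intercept, and doubling one covariate changes only its slope. For (2), a fit through the origin is unchanged by $Z\mapsto-Z$. For (3), if $Y=0$ and $X$ has any density, then $T=0$. For (4), when second moments are finite, the limit depends only on the first two moments. ∎

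**Remarks.** Two parts of the proof of Proposition 3.6 adapt classical ideas. For $M=d+1$, the law of the fit is formally the complex Monge–Ampère measure of $b\mapsto\mathbb E\log|Y-b^\top(1,X^\top)^\top|$. Our argument in that case is a real-variable counterpart of the uniqueness argument of Calabi (1957). Dinew (2009) treats singular solutions of that equation, and Asserda et al. (2018) study related potentials. For $d=1$, we use the Fourier proof of Minkowski's inequality for mixed areas (see Groemer, 1996). We give both arguments in full.

## 4 Identifiability and Concentration Properties

We now return to the simulator. Let $f_{\mathrm{obs}}$ be the density of the observations, and put

$$
\Theta^\star=\{\theta:f_\theta=f_{\mathrm{obs}}\text{ a.e.}\},\qquad \Theta_M^\dagger=\{\theta:\mathcal F_M(f_\theta)=\mathcal F_M(f_{\mathrm{obs}})\}.
$$

Theorem 3.7 immediately gives the following.

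**Corollary 4.1.** *If $f_{\mathrm{obs}}$ and all $f_\theta$ are admissible, then $\Theta^\dagger_M=\Theta^\star$.*

This requires no structure on $\Theta$. For rates we use the usual conditions of parametric Bayesian asymptotics.

**Assumption 4.2 (Regular simulator).**

1. $\Theta\subset\mathbb R^k$ is compact and $f_{\mathrm{obs}}=f_{\theta^\star}$ for an interior point $\theta^\star$. The prior density is bounded, and it is continuous and positive at $\theta^\star$.
2. The map $\theta\mapsto f_\theta$ is continuous in $L^1$, and $\Theta^\star=\{\theta^\star\}$.
3. The model is differentiable in quadratic mean at $\theta^\star$, with score $\dot\ell$ and nonsingular Fisher information $\mathcal I$.
4. Each $f_\theta$ and each coordinate of $\dot\ell f_{\theta^\star}$ is admissible.

Condition 4 holds automatically if $d=1$ or $M=d+1$. Conditions 1–3 concern the raw-data model and make no reference to the regression. Expectations below are under $\theta^\star$ unless marked otherwise. Define

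$$
m(\theta)=\mathbb E_\theta\,\psi(T),\qquad a(z)=M\big\{\mathbb E[\psi(T)\mid Z_1=z]-m(\theta^\star)\big\},
$$

and put $\Gamma=\mathbb E[a(Z)\dot\ell(Z)^\top]$ and $\Sigma=\mathbb E[a(Z)a(Z)^\top]$. These objects depend on $J$.

**Lemma 4.3 (Finitely many summaries suffice).** *Under Assumption 4.2, $m$ is differentiable at $\theta^\star$ with derivative $\Gamma$. There are $J_0<\infty$ and $c>0$ such that, for $J\ge J_0$, the matrix $\Gamma$ has rank $k$ and*
$$
|m(\theta)-m(\theta^\star)|\ge c\,|\theta-\theta^\star|\qquad\text{for all }\theta\in\Theta. \tag{3}
$$

Let $\Omega=I_J$ for disjoint batches and $\Omega=(\Sigma+J^{-1}I_J)^{-1}$ for overlapping batches. Put $G_J=\Gamma^\top\Omega\Gamma$ and $\Delta_n=\sqrt n\,(\widehat m-m(\theta^\star))$.

**Lemma 4.4 (Gaussian limit).** *Suppose that Assumption 4.2 holds, $J\ge J_0$ is fixed, and $B_n/n\to\infty$. For either release, $\Delta_n$ is tight. The total variation distance between the law of $\sqrt n(\theta-\theta^\star)$ under $\pi_{n,J}$ and*
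$$
\mathcal N\big(G_J^{-1}\Gamma^\top\Omega\Delta_n,\ G_J^{-1}\big)
$$
*tends to zero in probability.*

**Theorem 4.5 (Root-$n$ concentration).** *Suppose that Assumption 4.2 holds and $B_n/n\to\infty$. For either release, every fixed $J\ge J_0$, and every $r_n\to\infty$,*
$$
\pi_{n,J}\big(|\theta-\theta^\star|>r_n/\sqrt n\big)\xrightarrow{P}0 .
$$

*Proof.* The Gaussian law in Lemma 4.4 has a fixed covariance and a tight mean. ∎

The last result compares the pseudo-posterior with the exact posterior $\pi(\cdot\mid Z_1,\dots,Z_n)$, which uses every raw observation and the true likelihood.

**Theorem 4.6 (Recovery of the exact posterior).** *Let $M\ge d+1$, with $d=1$ or $M=d+1$. Suppose that conditions 1–3 of Assumption 4.2 hold and $B_n/n\to\infty$. With overlapping batches,*
$$
\lim_{J\to\infty}\ \limsup_{n\to\infty}\ \mathbb E\,\big\|\pi_{n,J}-\pi(\cdot\mid Z_1,\dots,Z_n)\big\|_{\mathrm{TV}}=0 .
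$$

**Remarks.** For a given simulator and tolerance, a release whose dimension does not grow with $n$ is therefore enough. Lemma 4.4 is a standard quasi-posterior calculation (Chernozhukov and Hong, 2003). It is also known that moment methods are efficient when the score lies in the closed span of the moment functions (Gallant and Long, 1997; Carrasco and Florens, 2014). The new ingredients are the rank, separation and spanning properties, which are usually assumed and here follow from Section 3.

## 5 Illustrative Examples

**A nonlinear scaling relation.** Farahi, Rose and Torrey (2026) consider

$$
\log X\sim\mathcal N(\theta_1/5,\,1/4),\qquad Y\mid X\sim\mathcal N(\theta_1\log X+\theta_0X,\,1).
$$

If $\beta^\circ$ is the population regression coefficient, their mean-residual condition defines the curve

$$
\theta_1^2/5+(\theta_0-\beta_1^\circ)\,e^{\theta_1/5+1/8}=\beta_0^\circ .
$$

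The raw-data model is smooth and identifiable. Its information dominates the nonsingular second-moment matrix of $(X,\log X)$. Assumption 4.2 therefore holds once the prior is restricted to a compact box around the truth. For every $M\ge2$, batch fits of the same straight line reduce this curve to a point, and Theorem 4.6 applies.

**Parameters that the limiting fit cannot see.** Let $X,\varepsilon$ be independent standard normal variables, and let $H_j$ be the orthonormal Hermite polynomials. For any $k$, put

$$
Y=\sum_{j=1}^k\theta_jH_{j+1}(X)+\sqrt{1-|\theta|^2}\;\varepsilon,\qquad|\theta|\le\tfrac12 .
$$

The first two moments of $(X,Y)$ do not depend on $\theta$. The population intercept, slope and scatter are always $0$, $0$ and $1$, so the mean-residual identified set is all of $\Theta$. The model is nevertheless smooth and identifiable, with $\mathcal I\succeq I_k$. For a uniform prior and an interior $\theta^\star$, Theorem 4.5 recovers all $k$ parameters at the root-$n$ rate from the lines through disjoint pairs of observations.

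## 6 Discussion and Conclusion

A linear fit to an infinitely large sample retains only information about the first two moments. At every finite batch size $M\ge d+1$, the sampling distribution of the same fit determines any admissible density. Set identification in regression-based SBI is thus caused by pooling the observations into a single fit. It can be removed without giving up linear regression as the interface between data and simulator.

The method requires many observed fits, so it cannot improve the analysis of one published coefficient vector. The statistical results assume i.i.d. data and a correctly specified simulator, including any selection and measurement effects. The constants $J_0$ and $c$ depend on the simulator, on $\theta^\star$ and on $M$, and we claim no uniformity as $M$ grows. We have not optimized the simulation cost, and we make no formal privacy claim.

Two mathematical questions remain open. When $M>d+1$, we do not know whether the coefficients suffice without the scatter. When also $d\ge2$, we do not know whether the continuity and decay conditions can be removed from Proposition 3.6. Removing them would extend Theorem 4.6 to all $d$ and $M\ge d+1$.

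## Appendix A. Proofs

### Proof of Lemma 3.2

Fix a design of full rank and write $\mathbf y=\mathbf X\beta+r$, with $r$ orthogonal to the columns of $\mathbf X$. Then $T=(\beta,|r|^2)$ and $d\mathbf y=V\,d\beta\,dr$. If $M=D$, there is no variable $r$. Part (i) follows from Fubini's theorem, applied first to the $|f_i|$.

For general $M$, the same change of variables gives

$$
W_\sigma(b)=\int V\ \operatorname*{Avg}_{|\beta-b|\le\sigma,\ |r|\le\sigma}\Big[\prod_if_i(x_i,\beta^\top\mathbf x_i+r_i)\Big]\,dx_1\cdots dx_M .
$$

If all $f_i$ are continuous and compactly supported, this tends to $W(b)$ for every $b$. To pass to $L^1$, we bound both quantities on a fixed cube $K\subset\mathbb R^D$. The constants $C$ below depend only on $K$, $M$ and $d$.

By the Cauchy–Binet formula, $V\le\sum_{|I|=D}|\det\mathbf X_I|$, where $\mathbf X_I$ consists of the rows in $I$. Hence

$$
W[|f_1|,\dots,|f_M|](b)\le\sum_{|I|=D}W\big[(|f_i|)_{i\in I}\big](b)\prod_{i\notin I}\int|(f_i)_b(x)|\,dx .
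$$

By (i), the first factor in each term has integral $\prod_{i\in I}\|f_i\|_1$ over $b$. Each remaining factor has integral at most $C\|f_i\|_1$ over $K$, as one sees by integrating over the intercept first. This proves absolute convergence almost everywhere.

On the event defining $W_\sigma(b)$, we have $|y_i-b^\top\mathbf x_i|\le\sigma+\sigma|\mathbf x_i|\le2\sigma|\mathbf x_i|$ for every $i$. This gives a localization like that of Kenig and Stein (1999):

$$
|W_\sigma(b)|\le C\prod_{i=1}^M\frac1\sigma\int|f_i(z)|\,\mathbf 1\{|y-b^\top\mathbf x|\le2\sigma|\mathbf x|\}\,dz .
$$

For fixed $z$, the indicator confines $b$ to a slab of width $4\sigma$. The $i$th factor thus has integral at most $C\|f_i\|_1$ over $K$, uniformly in $\sigma$.

Apply Markov's inequality to every factor in these two bounds. For $0<\epsilon\le1$ and every $\sigma$,

$$
|W|+|W_\sigma|\le C\epsilon^{-M}\prod_i\|f_i\|_1
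$$

outside a subset of $K$ of measure at most $C\epsilon$. By multilinearity, approximating each $f_i$ in $L^1$ by a continuous compactly supported function approximates both $W$ and $W_\sigma$ in measure on $K$, uniformly in $\sigma$. Part (ii) follows. ∎

### Proof of Lemma 3.4

For a nonzero affine function $u(z)=u_0+\bar u^\top z$, define

$$
\eta(u)=\int\log|u(z)|\,h(z)\,dz .
$$

Since $\int h=0$, we have $\eta(cu)=\eta(u)$ for $c\ne0$, and $\eta$ vanishes on nonzero constants.

*Continuity.* Let $e(z)=(1+|z|)^{-D-\delta}$, with $|h|\le Ce$, and normalize $u_0^2+|\bar u|^2=1$. Then $\log|u(z)|\le\log(1+|z|)$. For the lower tail, let $0<t\le1/4$.

- If $|\bar u|\ge\sqrt t$, then $\{|u|\le t\}$ is a slab of width at most $2\sqrt t$. The integrals of $e$ over hyperplanes are uniformly bounded, so the slab has $e$-mass at most $C\sqrt t$.
- If $|\bar u|<\sqrt t$, then $|u_0|\ge\sqrt3/2$. Thus $|u(z)|\le t$ forces $|z|\ge1/(2\sqrt t)$, and this set has $e$-mass at most $Ct^{\delta/2}$.

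The functions $\log|u|$ are therefore bounded in $L^2(e\,dz)$, uniformly over normalized $u$. By Vitali's theorem, $\eta$ is finite and continuous on the unit sphere of affine functions.

*An identity for $\eta$.* Let $u$ have unit gradient $\omega$, and put $H=\{u=0\}$. Extend a nonzero affine function $v$ on $H$ to $\mathbb R^D$ so that it is constant in the direction $\omega$. Then $u$ and $v$ are linearly independent. For real $\alpha\ne0$ and $\gamma$, the Poisson formula gives

$$
\frac\epsilon\pi\int_{\mathbb R}\frac{\log|\alpha+t\gamma|}{t^2+\epsilon^2}\,dt=\frac12\log(\alpha^2+\epsilon^2\gamma^2).
$$

Apply this with $\alpha=u(z)$ and $\gamma=v(z)$, and integrate against $h$. Fubini's theorem applies because the preceding bounds give $\int\big|\log|u+tv|\big|\,|h|\le C\log(2+|t|)$. Substituting $z=w+\epsilon r\omega$ with $w\in H$, we obtain

$$
\frac1\pi\int_{\mathbb R}\frac{\eta(u+tv)-\eta(u)}{t^2+\epsilon^2}\,dt=\frac12\int_H\int_{\mathbb R}\log\Big(1+\frac{v(w)^2}{r^2}\Big)h(w+\epsilon r\omega)\,dr\,dw .
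$$

Now $\int_{\mathbb R}\log(1+v^2/r^2)\,dr=2\pi|v|$. Also $\sup_t|h(w+t\omega)|\le C_H\,e(w)$, and $\int_H|v|\,e<\infty$ because $H$ has dimension $D-1$. Dominated convergence gives

$$
\lim_{\epsilon\downarrow0}\int_{\mathbb R}\frac{\eta(u+tv)-\eta(u)}{t^2+\epsilon^2}\,dt=\pi^2\int_H|v|\,h. \tag{4}
$$

*The extremal hyperplane.* If $\eta\equiv0$, then (4) with $v=1$ shows that $h$ integrates to zero over every hyperplane. Its Fourier transform then vanishes, contradicting $h\not\equiv0$.

After possibly changing the sign of $h$, the minimum of $\eta$ is therefore negative. It is attained at a nonconstant $u$, which we scale to have unit gradient. For this $u$, the integrand on the left of (4) is nonnegative for every $v$. Hence $\int_H|v|h\ge0$.

For $v=1$, continuity and scale invariance give $\eta(u+t)\to0>\eta(u)$ as $|t|\to\infty$. The integral on the left of (4) is then positive, and it increases as $\epsilon\downarrow0$. Thus $\int_Hh>0$. ∎

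### Proof of Lemma 3.5

Substitute $t=\tan(\alpha/2)$, and let $\widetilde\varphi(\alpha)\,d\alpha$ be the image of $\varphi(t)\,dt$ on the circle. We have

$$
\frac{|t-t'|}{\sqrt{1+t'^2}}=\frac{\sqrt{1+t^2}}2\,|e^{i\alpha}-e^{i\alpha'}| .
$$

Since $\int\varphi=0$, the function $U_\varphi$ becomes $U(\alpha)=\int\log|e^{i\alpha}-e^{i\alpha'}|\,\widetilde\varphi(\alpha')\,d\alpha'$. This is a convolution of integrable functions, so it converges absolutely almost everywhere and is integrable. Its harmonic extension to the unit disc is

$$
\Phi(re^{i\alpha})=(P_rU)(\alpha)=-\sum_{j\ge1}\frac{r^j}{j}\int\cos\big(j(\alpha-\alpha')\big)\,\widetilde\varphi(\alpha')\,d\alpha',
$$

where $P_r$ is the Poisson operator. Differentiating gives $r\,\partial_r\Phi=-\pi P_r\widetilde\varphi$. By Green's identity,

$$
\int_{|\zeta|<r}\frac{|\nabla\Phi|^2}{1+(\Phi+c)^2}=-\pi\int\arctan(P_rU+c)\,P_r\widetilde\varphi\,d\alpha .
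$$

As $r\uparrow1$, we have $P_rU\to U$ and $P_r\widetilde\varphi\to\widetilde\varphi$ in $L^1$. Since $\arctan$ is bounded and continuous, the right side tends to $-\pi\int\arctan(U_\varphi+c)\,\varphi$.

The left side is nonnegative and nondecreasing in $r$. Its limit is zero only if $\Phi$ is constant. In that case all Fourier coefficients of $\widetilde\varphi$ vanish. ∎

### Proof of Proposition 3.6

Put

$$
\rho(z_2,\dots,z_M)=\sum_{j=0}^{M-1}\ \prod_{i=2}^{j+1}f(z_i)\prod_{i=j+2}^{M}g(z_i).
$$

Note that $\rho\ge\prod_{i\ge2}f(z_i)+\prod_{i\ge2}g(z_i)$. By (2) and Lemma 3.2(ii),

$$
\sum_{j=0}^{M-1}W[h,f^j,g^{M-1-j}](b)=0\qquad\text{for almost every }b. \tag{5}
$$

There are three cases.

**Case 1: $M>D$ and $f,g,h\in\mathcal R$.** For an injective affine map $\iota:\mathbb R^d\to\mathbb R^D$, set

$$
\Lambda(\iota)=\int V(x_1,\dots,x_M)\,h(\iota x_1)\,\rho(\iota x_2,\dots,\iota x_M)\,dx_1\cdots dx_M .
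$$

The Cauchy–Binet formula and Hadamard's inequality give $V\le C\prod_i(1+|x_i|)$. Locally uniformly in $\iota$, the integrand is therefore bounded by $C\prod_i(1+|x_i|)^{-d-\delta}$ for some $\delta>0$. So $\Lambda$ is continuous. By (5), it vanishes at every graph map $x\mapsto(x,b^\top\mathbf x)$.

Precomposing $\iota$ with an invertible affine map with linear part $A$ multiplies $\Lambda$ by $|\det A|^{-M-1}$. Hence $\Lambda(\iota)=0$ whenever the image of $\iota$ is a graph over the covariate space. Such maps are dense, so $\Lambda\equiv0$.

Suppose that $h\not\equiv0$. Take $H$ from Lemma 3.4, changing the sign of $h$ if needed, and let $\iota$ be an isometry onto $H$. The function

$$
\xi\longmapsto\int|\xi^\top\mathbf x|\,h(\iota x)\,dx
$$

is continuous, nonnegative, and positive at $e_0$. Its mean under every nondegenerate Gaussian law is positive. By Lemma 3.3,

$$
\int V(x,x_2,\dots,x_M)\,h(\iota x)\,dx>0
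$$

for almost every $(x_2,\dots,x_M)$.

Since $h$ is nonzero somewhere on $H$, one of $f,g$ is positive on a relatively open subset of $H$. Thus $\rho(\iota x_2,\dots,\iota x_M)>0$ on a set of positive measure. It follows that $\Lambda(\iota)>0$, a contradiction.

**Case 2: $d=1$, $M>2$ and $f,g,h\in L^1$.** For finite signed measures on $\mathbb R/\pi\mathbb Z$, define

$$
\mathcal B(\kappa,\lambda)=\iint|\sin(\alpha-\alpha')|\,\kappa(d\alpha)\,\lambda(d\alpha').
$$

The expansion

$$
|\sin t|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2jt}{4j^2-1}
$$

shows that $\mathcal B(\kappa,\kappa)<0$ for every nonzero $\kappa$ of total mass zero.

Integration over the intercept shows that $f_b,g_b,h_b$ are integrable for almost every $b$. Integration over the slope shows the same for $|x|h_b(x)$. Fix $b$ with these properties at which (5) holds with absolutely convergent terms. Suppose that $h_b$ is not almost everywhere zero. Then neither is $f_b+g_b$.

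Mix the Gaussian laws of Lemma 3.3 against the restriction of $\rho$ to the line with coefficients $b$. This gives a nonzero, absolutely continuous, positive measure $\nu$ on $\mathbb R^2$ such that $w(x)=\int|\xi^\top\mathbf x|\,\nu(d\xi)$ satisfies

$$
\int w\,|h_b|<\infty,\qquad\int w\,h_b=0 .
$$

In particular $w$ is finite at two distinct points, so $\int|\xi|\,d\nu<\infty$.

Write $\mathbf x=|\mathbf x|(\cos\alpha,\sin\alpha)$ and $\xi=\pm|\xi|(-\sin\alpha',\cos\alpha')$. Let $\kappa$ be the image of $|\mathbf x|h_b(x)\,dx$ under $x\mapsto\alpha$. Let $\lambda$ be the image of $|\xi|\,\nu(d\xi)$ under $\xi\mapsto\alpha'$. Then $\kappa\ne0$ and $\mathcal B(\kappa,\lambda)=\int wh_b=0$. Also $\mathcal B(\lambda,\lambda)>0$, since $\lambda$ is positive, nonzero and atomless.

Choose $c$ so that $\kappa'=\kappa-c\lambda$ has mass zero. Then

$$
\mathcal B(\kappa,\kappa)=\mathcal B(\kappa',\kappa')-c^2\mathcal B(\lambda,\lambda)<0,
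$$

because $\kappa'$ and $c$ cannot both vanish. On the other hand,

$$
\mathcal B(\kappa,\kappa)=\iint|x-x'|\,h_b(x)h_b(x')\,dx\,dx'=W[h,h](b),
$$

where the last expression refers to batches of size two.

Thus $W[h,h]\le0$ almost everywhere, with strict inequality at almost every $b$ for which $h_b\ne0$ in $L^1$. Lemma 3.2(i) gives $\int W[h,h](b)\,db=(\int h)^2=0$. Hence $h_b=0$ in $L^1$ for almost every $b$, and $h=0$ by Fubini's theorem.

**Case 3: $M=D$ and $f,g,h\in L^1$.** Define

$$
\eta(b)=\int\log\frac{|y-b^\top\mathbf x|}{|(\mathbf x,y)|}\,h(z)\,dz
$$

where this integral converges absolutely, and put $\eta(b)=0$ elsewhere. The logarithm equals $\log|\omega^\top(-b,1)|$ for a unit vector $\omega$ depending on $z$. Its absolute value has a bounded integral over any fixed cube of values of $b$, uniformly in $\omega$. To see this, project $(-b,1)$ to the unit sphere and use rotation invariance. The integral therefore converges absolutely for almost every $b$. Call a line in coefficient space *good* if it contains such a $b$.

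*Restriction to a line.* Let $b(t)=b^0+t\xi$ be a good line. For almost every $z$, put

$$
t(z)=\frac{y-b^{0\top}\mathbf x}{\xi^\top\mathbf x}.
$$

For fixed $x$ this is a nonconstant affine function of $y$, so preimages of null sets are null. The image of $h(z)\,dz$ thus has a density $\varphi$, with $\int\varphi=0$. Moreover,

$$
\log\frac{|y-b(t)^\top\mathbf x|}{|(\mathbf x,y)|}=\log\frac{|t-t(z)|}{\sqrt{1+t(z)^2}}+\log\frac{\sqrt{(\xi^\top\mathbf x)^2+(y-b^{0\top}\mathbf x)^2}}{|(\mathbf x,y)|}.
$$

The last term is bounded above. For every $t$, it is bounded below by the left side minus $\frac12\log(1+t^2)$. Since the line is good, this term is integrable against $|h|$. The first term on the right is integrable against $|h|$ for almost every $t$, by the convolution argument in Lemma 3.5. Consequently, for a constant $c$,

$$
\eta(b(t))=U_\varphi(t)+c\qquad\text{for almost every }t. \tag{6}
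$$

*Lines determined by data.* For almost every $(z_2,\dots,z_D)$, the coefficient vectors that interpolate these $d$ points form a line $b(t)$, and $\widehat\beta(z,z_2,\dots,z_D)=b(t(z))$. By Lemma 3.2(i), preimages of null sets under $\widehat\beta$ are null. Almost every such line is therefore good.

Integrating the bounded function $\arctan\eta$ against (2) gives

$$
0=\int\rho(z_2,\dots,z_D)\Big[\int\arctan\eta\big(\widehat\beta(z,z_2,\dots,z_D)\big)\,h(z)\,dz\Big]\,dz_2\cdots dz_D .
$$

By (6) and Lemma 3.5, the bracket is nonpositive. It is symmetric in $z_2,\dots,z_D$, so $\rho$ may be replaced by its symmetrization. The latter is positive on $E^d$, where $E=\{f+g>0\}$. Hence the bracket vanishes almost everywhere on $E^d$. On the corresponding lines, $\varphi=0$, and $\eta$ is almost everywhere constant by (6).

It follows that on $E^D$ the function $\arctan\eta(\widehat\beta(z_1,\dots,z_D))$ agrees almost everywhere with a function that does not involve $z_1$. By symmetry the same holds for each variable. Averaging the variables one at a time against $(f+g)/2$ shows that this function is almost everywhere constant on $E^D$.

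By Lemma 3.2(i), the density of $\widehat\beta$ under $(f+g)/2$ is positive at every $b$ for which $f_b+g_b$ is not almost everywhere zero. There is therefore a constant $\eta_0$ such that

$$
\eta(b)=\eta_0\quad\text{for almost every }b\text{ with }\textstyle\int|h_b|>0. \tag{7}
$$

*Lines of fixed slope.* For $\gamma\in\mathbb R^d$, take $b(t)=(t,\gamma)$. The corresponding density is $\varphi_\gamma(t)=\int h(x,t+\gamma^\top x)\,dx$. For almost every $\gamma$ the line is good, and (7) shows that $\eta(b(t))=\eta_0$ almost everywhere on $\{\varphi_\gamma\ne0\}$. Hence

$$
\int\arctan\eta(b(t))\,\varphi_\gamma(t)\,dt=\arctan(\eta_0)\int\varphi_\gamma=0 .
$$

By (6) and Lemma 3.5, $\varphi_\gamma=0$. The Fourier transform of $h$ thus vanishes at $(-r\gamma,r)$ for almost every $\gamma$ and all real $r$. These points are dense and the transform is continuous, so $h=0$ almost everywhere. ∎

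### Proof of Lemma 4.3

The $M$-fold product model is differentiable in quadratic mean, with score $\sum_i\dot\ell(Z_i)$. Since $\psi$ is bounded, $m$ is differentiable at $\theta^\star$ with derivative $\mathbb E[\psi(T)\sum_i\dot\ell(Z_i)^\top]=\Gamma$.

Write $f=f_{\theta^\star}$. For every $s\in L^2(f)$ with mean zero,

$$
\mathbb E[a_j(Z)s(Z)]=M\int\psi_j\,d\mathcal F[sf,f^{M-1}]. \tag{8}
$$

Suppose that $\Gamma v=0$ for every $J$, and put $s=v^\top\dot\ell$. By (8) and the choice of the $\psi_j$, we have $\mathcal F[sf,f^{M-1}]=0$. Theorem 3.8 gives $v^\top\mathcal Iv=0$, so $v=0$.

The kernels of the matrices $\Gamma$ form a decreasing sequence of subspaces of $\mathbb R^k$ with trivial intersection. They are therefore trivial from some $J_1$ on. Differentiability then gives (3) for $J=J_1$ on an open ball $N$ around $\theta^\star$.

By Theorem 3.7, the sets $\{\theta:m_j(\theta)\ne m_j(\theta^\star)\}$, $j\ge1$, cover the compact set $\Theta\setminus N$. They are relatively open by $L^1$ continuity, so finitely many suffice. For some $J_0\ge J_1$, the function $|m(\theta)-m(\theta^\star)|$ is thus bounded away from zero on $\Theta\setminus N$. Since $\Theta$ is bounded, (3) follows. Increasing $J$ can only increase its left side. ∎

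### Proof of Lemma 4.4

For disjoint batches, tightness of $\Delta_n$ follows from Chebyshev's inequality, and $\widehat\Omega=\Omega$. For overlapping batches, $\widehat m$ is a U-statistic with bounded kernel. Hoeffding's projection theorem (van der Vaart, 1998, Theorem 12.3) gives

$$
\Delta_n=n^{-1/2}\sum_{i=1}^na(Z_i)+o_P(1). \tag{9}
$$

Given $Z_i$, the vector $\widehat m^{(i)}$ is also a bounded U-statistic, with variance $O(1/n)$. Hence $\mathbb E|M(\widehat m^{(i)}-\widehat m)-a(Z_i)|^2=O(1/n)$. By the law of large numbers, $\widehat\Sigma\to\Sigma$ and $\widehat\Omega\to\Omega$ in probability.

The data enter (1) only through $(\Delta_n,\widehat\Omega)$. By tightness and a subsequence argument, it suffices to treat deterministic sequences $\Delta_n\to\Delta$ and $\widehat\Omega\to\Omega$. For $\theta=\theta^\star+t/\sqrt n\in\Theta$, write

$$
\sqrt n\,R_\theta=u_n(t)-\Delta_n+\zeta,\qquad u_n(t)=\sqrt n\,\big(m(\theta)-m(\theta^\star)\big),
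$$

where $\zeta$ is the centered simulation error. Lemma 4.3 gives $u_n(t)\to\Gamma t$ and $|u_n(t)|\ge c|t|$. Hoeffding's inequality gives, uniformly in $\theta$,

$$
\Pr(|\zeta|>r)\le2J\exp\{-2B_nr^2/(nJ)\}.
$$

Let $q_n(t)=p(\theta)\,\mathbb E[\widetilde w_\theta\mid\theta,\widehat m,\widehat\Omega]$, with $q_n(t)=0$ if $\theta\notin\Theta$. For every $t$,

$$
q_n(t)\longrightarrow p(\theta^\star)\exp\{-\tfrac12(\Gamma t-\Delta)^\top\Omega(\Gamma t-\Delta)\}.
$$

For large $n$, we have $|\Delta_n|\le A$, $\widehat\Omega\succeq\omega I_J$ and $B_n\ge n$, for some constants $A,\omega>0$. If $c|t|\ge4A$, splitting according to whether $|\zeta|\le c|t|/4$ gives

$$
q_n(t)\le\|p\|_\infty\Big(e^{-\omega c^2|t|^2/8}+2J\,e^{-c^2|t|^2/(8J)}\Big).
$$

Elsewhere $q_n\le\|p\|_\infty$. The convergence therefore holds in $L^1$. After normalization, the limit is the density of $\mathcal N(G_J^{-1}\Gamma^\top\Omega\Delta,G_J^{-1})$. Since $\Delta_n\to\Delta$, the claim follows. ∎

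### Proof of Theorem 4.6

*The exact posterior.* We use the Bernstein–von Mises theorem in the form of van der Vaart (1998, Theorem 10.1). It requires differentiability in quadratic mean with nonsingular information, and a prior density that is continuous and positive at $\theta^\star$. It also requires, for each $\epsilon>0$, uniformly consistent tests of $\theta^\star$ against $|\theta-\theta^\star|\ge\epsilon$. Its conclusion is that the posterior law of $\sqrt n(\theta-\theta^\star)$ is within $o_P(1)$ in total variation of

$$
\mathcal N\Big(\mathcal I^{-1}n^{-1/2}\sum_i\dot\ell(Z_i),\ \mathcal I^{-1}\Big). \tag{10}
$$

To construct the tests, use disjoint batches with $J=J_0$, and reject when $|\widehat m-m(\theta^\star)|>c\epsilon/2$. These tests are uniformly consistent by (3) and Hoeffding's inequality.

*The fits span every score.* Let $f=f_{\theta^\star}$, and let $L_0^2(f)$ be the mean-zero subspace of $L^2(f)$. Since $d=1$ or $M=d+1$, the function $sf$ is admissible for every $s\in L^2_0(f)$. By (8) and Theorem 3.8, only $s=0$ is orthogonal to all the $a_j$. Their linear span is therefore dense in $L_0^2(f)$.

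Put $\dot\ell_J=\Gamma^\top\Omega\,a$, with $\Omega=(\Sigma+J^{-1}I_J)^{-1}$. Its $r$th coordinate is $\gamma^\top a$, where $\gamma\in\mathbb R^J$ minimizes

$$
\mathbb E\big(\dot\ell^{(r)}(Z)-\gamma^\top a(Z)\big)^2+|\gamma|^2/J .
$$

The minimum tends to zero as $J\to\infty$. Indeed, a fixed finite combination of the $a_j$ makes the first term arbitrarily small, and its penalty tends to zero. Hence

$$
\dot\ell_J\to\dot\ell\ \text{ in }L^2(f),\qquad G_J=\mathbb E[\dot\ell_J\dot\ell^\top]\to\mathcal I. \tag{11}
$$

*Comparison.* For fixed $J\ge J_0$, Lemma 4.4 and (9) show that the rescaled pseudo-posterior is within $o_P(1)$ in total variation of

$$
\mathcal N\Big(G_J^{-1}n^{-1/2}\sum_i\dot\ell_J(Z_i),\ G_J^{-1}\Big). \tag{12}
$$

The mean squared distance between the centers of (10) and (12) equals $\mathbb E|G_J^{-1}\dot\ell_J-\mathcal I^{-1}\dot\ell|^2$ for every $n$. Total variation is bounded and is invariant under rescaling. Therefore, with $C$ depending only on $\mathcal I$,

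$$
\limsup_{n\to\infty}\mathbb E\|\pi_{n,J}-\pi(\cdot\mid Z_1,\dots,Z_n)\|_{\mathrm{TV}}\le\|\mathcal N(0,G_J^{-1})-\mathcal N(0,\mathcal I^{-1})\|_{\mathrm{TV}}+C\big(\mathbb E|G_J^{-1}\dot\ell_J-\mathcal I^{-1}\dot\ell|^2\big)^{1/2}.
$$

By (11), both terms tend to zero as $J\to\infty$. ∎
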